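# Minimax-Optimal LMO-Based Optimization via Randomized Gradient Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizers such as Lion and Muon take their steps through a linear minimization oracle (LMO). Jang and Lee (2026) proved that, under a Lipschitz Hessian, implicit gradient transport gives these methods complexity $O(\epsilon^{-3.5})$ with one stochastic gradient per iteration. We improve this guarantee and determine its dimension-free limit.

We introduce *LMO-RGT*, which randomizes the lookahead length and the sign of the momentum correction. At the same cost per iteration, and for every LMO set with or without weight decay, it has complexity $O(\epsilon^{-3-1/p})$ when the $p$-th derivative is Lipschitz. For analytic objectives it reaches $O(\epsilon^{-3}\log^2(1/\epsilon))$, nearly the variance-reduced rate, without any smoothness bound on the sample losses. Under the original Lipschitz-Hessian assumptions and positive weight decay, a warm start gives $\widetilde O(\epsilon^{-3.5+7/(d+6)})$ in dimension $d$.

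Finally, we prove a matching $\Omega(\epsilon^{-3-1/p})$ lower bound for all randomized algorithms in the Euclidean, Lion and Muon geometries. It holds on feasible sets of fixed diameter, and the hard function involves only $O(\log^2(1/\epsilon))$ dimensions.

## 1 Introduction

The cost of training a neural network is largely the cost of its stochastic gradients. Lion (Chen et al., 2023) and Muon (Jordan et al., 2024) average these gradients in a momentum buffer and pass the result to an LMO. Their basic nonconvex complexity is $O(\epsilon^{-4})$. Variance reduction lowers it to $O(\epsilon^{-3})$, but it differentiates each sample twice and needs sample gradients that are Lipschitz in mean square.

Jang and Lee (2026) showed that implicit gradient transport (IGT) closes part of this gap. Their method, LMO-IGT, attains $O(\epsilon^{-3.5})$ with one gradient per iteration. How much of the remaining gap can a single-gradient LMO method close?

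A second question concerns optimality. Weight decay confines the iterates to a compact set, while the standard hard functions with Lipschitz Hessian need a domain that grows as $\epsilon\to0$. What is the best possible rate on a fixed feasible set?

Our answers are as follows.

**Faster transport at the same cost.** We view IGT as linear interpolation of the gradient along the LMO direction. We replace it by Chebyshev interpolation and sample one node per iteration. The exponent drops from $3.5$ to $3+1/p$ under $p$-th order smoothness, and to $3$ up to logarithms for analytic objectives. The order $p$ need not be known.

**A smaller exponent under unchanged assumptions.** With weight decay, a warm start that uses only stochastic gradients and LMO calls lowers the exponent in every finite dimension.

**A matching lower bound.** We construct a hard function from a binary tree. It shows that our dimension-free bound is optimal in the accuracy, initial gap, noise level and smoothness constant. For $p=2$, it shows that no dimension-free improvement of the exponent $3.5$ is possible without further assumptions.

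**Table 1.** Stochastic-gradient complexity under smoothness and bounded variance. Bold rows are proved here.

| Method | LMO set, weight decay $\lambda$ | Extra condition | Gradients per iteration | Complexity |
|---|---|---|---|---|
| Stochastic LMO | any, $\lambda\ge0$ | none | 1 | $O(\epsilon^{-4})$ |
| Variance-reduced LMO | any, $\lambda\ge0$ | mean-square smoothness | 2 | $O(\epsilon^{-3})$ |
| LMO-IGT | any, $\lambda\ge0$ | order 2 | 1 | $O(\epsilon^{-3.5})$ |
| He (2024) | Euclidean ball, $\lambda=0$ | order $p$ | $p-1$ | $\widetilde O(\epsilon^{-3-1/p})$ |
| **LMO-RGT** | any, $\lambda\ge0$ | order $p$ | 1 | $O(\epsilon^{-3-1/p})$ |
| **LMO-RGT** | any, $\lambda\ge0$ | analytic | 1 | $O(\epsilon^{-3}\log^2\frac1\epsilon)$ |
| **With warm start** | any, $\lambda>0$ | order 2 | 1 | $\widetilde O(\epsilon^{-3.5+7/(d+6)})$ |
| **Lower bound** | $\ell_2$, $\ell_\infty$, operator balls, $\lambda\ge0$ | order $p$ | any | $\Omega(\epsilon^{-3-1/p})$ |

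## 2 Problem Setting and Preliminaries

Let $\mathcal C\subset\mathbb R^d$ be compact and convex, with $0\in\mathcal C$ and Euclidean diameter $R>0$. Put $\mathcal P=\lambda^{-1}\mathcal C$ if $\lambda>0$ and $\mathcal P=\mathbb R^d$ if $\lambda=0$. The diameter of $\mathcal P$ is $D=R/\lambda\in(0,\infty]$. We study
$$\min_{w\in\mathcal P}F(w),\qquad F(w)=\mathbb E_\xi f(w;\xi),$$
from a point $w_0\in\mathcal P$ with $F(w_0)-\inf_{\mathcal P}F\le\Delta$. Norms are Euclidean norms and the operator norms they induce. The constants $\Delta,L,\sigma,\rho_p$ are positive.

**Assumption 1 (Smoothness).** $\nabla F$ is $L$-Lipschitz on $\mathbb R^d$.

**Assumption 2 (Bounded variance).** For all $w\in\mathbb R^d$, $\mathbb E\nabla f(w;\xi)=\nabla F(w)$ and $\mathbb E\|\nabla f(w;\xi)-\nabla F(w)\|^2\le\sigma^2$.

**Assumption 3 (Smoothness of order $p$).** $\nabla^pF$ is $\rho_p$-Lipschitz on $\mathcal P$.

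The hypotheses of the LMO-IGT theorem imply these with $p=2$.

### 2.1 LMO-Based Updates and Stationarity

An LMO step picks $v=\operatorname{LMO}_{\mathcal C}(g)\in\arg\min_{u\in\mathcal C}\langle g,u\rangle$ and moves from $w$ to $w+\eta(v-\lambda w)$. If $w\in\mathcal P$, then $\lambda w\in\mathcal C$, so $\|v-\lambda w\|\le R$. The new point lies in $\mathcal P$ whenever $\eta\ge0$ and $\lambda\eta\le1$.

We measure stationarity by the regularized support function of Jang and Lee,
$$\Psi(w)=\max_{v\in\mathcal C}\langle-\nabla F(w),v-\lambda w\rangle .$$
It is nonnegative on $\mathcal P$. For $\lambda>0$ it is $\lambda$ times the Frank–Wolfe gap. For $\lambda=0$ and a norm ball $\mathcal C$, it is the dual norm of the gradient. Our goal is $\mathbb E\Psi\le\epsilon$, and we write $\delta=\epsilon/R$ throughout.

### 2.2 Implicit Gradient Transport

With momentum parameter $\beta$, IGT queries the point $x_{t+1}=w_t+(w_{t+1}-w_t)/(1-\beta)$. It relies on the relation
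$$\nabla F(w_{t+1})\approx\beta\nabla F(w_t)+(1-\beta)\nabla F(x_{t+1}),$$
which is exact for affine gradients. Bounding its quadratic error gives the rate $O(T^{-2/7})$ of Jang and Lee (2026, Theorem 3.5 and Corollary 3.6). That error remains quadratic however smooth $F$ is.

He (2024) cancels higher-order errors by querying $p-1$ extrapolated points in every iteration. His analysis covers unconstrained Euclidean normalized updates.

## 3 Main Results

We first describe the method and its convergence. We then treat finite-dimensional compact sets and state the lower bound.

### 3.1 LMO-RGT

Choose a degree $n\ge1$, a momentum scale $\theta\in(0,1/64]$, and a lookahead radius $r>0$ with $\lambda r\le R$. For $0\le j\le n$, define
$$\tau_j=\sin^2\frac{j\pi}{2n},\qquad a=\frac{\theta}{n^2},\qquad \ell_j=\prod_{i\ne j}\frac{a-\tau_i}{\tau_j-\tau_i},\qquad A=\sum_{j=1}^n|\ell_j|. \tag{1}$$
The $\tau_j$ are the Chebyshev–Lobatto nodes of $[0,1]$, and the $\ell_j$ are their Lagrange weights at the point $a$.

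> **Algorithm 1: LMO with randomized gradient transport (LMO-RGT)**
>
> **Require:** $w_0\in\mathcal P$; parameters $n,\theta,r$; $\gamma\in[0,\sqrt\theta]$; initial batch size $n_0\ge1$.
>
> Let $g_0=m_0$ be the average of $n_0$ stochastic gradients at $w_0$. For $t=0,\dots,T-1$:
>
> 1. $v_t\gets\operatorname{LMO}_{\mathcal C}(g_t)$ and $s_t\gets(r/R)(v_t-\lambda w_t)$
> 2. Draw $j_t\in\{1,\dots,n\}$ independently, with $\Pr(j_t=j)=|\ell_j|/A$
> 3. $x_{t+1}\gets w_t+\tau_{j_t}s_t$ and $w_{t+1}\gets w_t+as_t$
> 4. $h_{t+1}\gets\nabla f(x_{t+1};\xi_{t+1})-m_t$, with a fresh sample $\xi_{t+1}$
> 5. $m_{t+1}\gets m_t+(-1)^{j_t-1}A\,h_{t+1}$
> 6. $g_{t+1}\gets m_{t+1}+\gamma h_{t+1}$

Each iteration uses one gradient and one LMO call, and all query points are feasible. For $n=1$ and $n_0=1$, the method is exactly LMO-IGT with momentum parameters $\beta_2=1-\theta$ and $\beta_1=1-\theta-\gamma$.

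For $n\ge2$, an even index $j_t$ gives the old momentum a coefficient larger than one. These steps cancel the higher-order transport errors in expectation. Two features keep the added variance small. The Chebyshev nodes ensure $A\le2\theta$ for every degree. Also, the random sign multiplies the difference $h_{t+1}$ rather than the gradient, which can be large at a constrained stationary point.

### 3.2 Convergence Analysis

One quantity describes all the smoothness classes that we consider.

**Definition 3.1 (Transport modulus).** Let $\omega_n(r)$ be the infimum of all $\omega\ge0$ with the following property. For each $w\in\mathcal P$ and $v\in\mathcal C$, some $\mathbb R^d$-valued polynomial $Q$ of degree at most $n$ satisfies
$$\big\|\nabla F\big(w+\tau\tfrac rR(v-\lambda w)\big)-Q(\tau)\big\|\le\omega\tau\qquad(0\le\tau\le1).$$

Assumption 1 gives $\omega_n(r)\le Lr$. Under Assumption 3, Taylor's theorem gives
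$$\omega_n(r)\le\rho_pr^p/p!\qquad\text{whenever }n\ge p-1. \tag{2}$$

**Theorem 3.2 (LMO-RGT).** *Under Assumptions 1 and 2, Algorithm 1 satisfies*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\Psi(w_t)\le R\left[\frac{n^2\Delta}{\theta rT}+\frac{12\sigma}{\sqrt{n_0}\,\theta T}+8\sqrt\theta\,(\sigma+2Lr)+8\,\omega_n(r)\right]. \tag{3}$$

In the next two corollaries, assume $\delta\le\sigma$ and set $\theta=(\delta/(64\sigma))^2$ and $n_0=\lceil1/\theta\rceil$. The output $\hat w$ is a uniformly random iterate.

**Corollary 3.3 (Finite order).** *Suppose also that Assumption 3 holds with $p\ge2$. Take $n=p-1$ and $r=(p!\,\delta/(32\rho_p))^{1/p}$, with $\delta$ small enough that $r\le\min\{\sigma/(2L),D\}$. Then $\mathbb E\Psi(\hat w)\le\epsilon$ after*
$$O\!\left(\frac{p\,\Delta\,\sigma^2\rho_p^{1/p}}{\delta^{3+1/p}}+\frac{\sigma^2}{\delta^2}\right) \tag{4}$$
*stochastic gradients and LMO calls. The hidden constant is absolute.*

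**Corollary 3.4 (Analytic objectives).** *Suppose that Assumption 3 holds for every $p\ge2$ with $\rho_p\le Mp!\,\varrho^{-p}$. Take*
$$r=\min\{\varrho/2,\ \sigma/(2L),\ D\},\qquad n=\max\{1,\lceil\log_2(32M/\delta)\rceil\}.$$
*Then $\mathbb E\Psi(\hat w)\le\epsilon$ after*
$$O\!\left(\frac{\Delta\sigma^2n^2}{r\delta^3}+\frac{\sigma^2}{\delta^2}\right)=O\big(\epsilon^{-3}\log^2(1/\epsilon)\big)$$
*stochastic gradients and LMO calls.*

When $\lambda>0$, every $F$ that is real-analytic near $\mathcal P$ satisfies this hypothesis, by compactness and Cauchy's estimates.

**Corollary 3.5 (Unknown smoothness).** *There is a method whose parameters depend only on $R$, $\lambda$ and a budget $T$, and which uses at most $T$ gradients and $T$ LMO calls, with the following guarantee under Assumptions 1 and 2. For every $p\ge1$ for which Assumption 3 holds, $\mathbb E\Psi(\hat w)=O(T^{-p/(3p+1)})$. Under the hypothesis of Corollary 3.4, $\mathbb E\Psi(\hat w)=O(T^{-1/3}\log T)$.*

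The proofs are in Appendix C.

### 3.3 Compact Sets in Finite Dimension

The leading term of (4) is linear in $\Delta$. On a compact set, we can spend part of the budget on reducing $\Delta$, following an idea of Vavasis (1993).

**Theorem 3.6 (Warm start).** *Let $\lambda>0$, let Assumptions 1–3 hold with $p\ge2$, and let $G\ge\max_{\mathcal P}\|\nabla F\|$. Put $X=\epsilon^{-3-1/p}$. For small $\epsilon$, a warm-started LMO-RGT achieves $\mathbb E\Psi(\hat w)\le\epsilon$ with*
$$O\!\left(X\cdot\Big(\frac{\ln X}{X}\Big)^{2/(d+6)}\right)$$
*stochastic gradients and LMO calls in total. The constant depends on $p,L,\sigma,\rho_p,R,\lambda,G$, but not otherwise on $d$.*

For $p=2$, this is $\widetilde O(\epsilon^{-3.5+7/(d+6)})$ under the hypotheses of the constrained LMO-IGT theorem. The exponent is below $3.5$ for every $d$, although the gain is negligible once $d\gg\log(1/\epsilon)$. The proof is in Appendix D.

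### 3.4 Lower Bound

We allow arbitrary randomized algorithms. In each round, the algorithm selects one or more points of $\mathbb R^d$. A fresh $\xi$ is then drawn, and the algorithm receives $f(\cdot\,;\xi)$ and $\nabla f(\cdot\,;\xi)$ at all these points. Each point counts as one query. The algorithm knows $\mathcal C$ and must output a point of $\mathcal P$.

**Definition 3.7 (Wide sets).** The set $\mathcal C$ is *$(k,\kappa)$-wide* if some $k$-dimensional subspace $\mathcal E$ satisfies $\max_{v\in\mathcal C}\langle u,v\rangle\ge\kappa R\|u\|$ for all $u\in\mathcal E$.

A centered Euclidean ball is $(d,1/2)$-wide. Kashin (1977) proved that, for an absolute constant $\kappa_0>0$, $\mathbb R^d$ has a subspace of dimension $\lfloor d/2\rfloor$ on which $\|u\|_1\ge2\kappa_0\sqrt d\,\|u\|$. Hence the cube used by Lion is $(\lfloor d/2\rfloor,\kappa_0)$-wide. Restricting to diagonal matrices shows that Muon's operator-norm ball in $\mathbb R^{d_1\times d_2}$ is $(\lfloor\min\{d_1,d_2\}/2\rfloor,\kappa_0)$-wide.

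**Theorem 3.8 (Lower bound).** *Fix $p\ge2$, $\kappa\in(0,1]$ and $\Delta,L,\rho_p,\sigma>0$. There are $c=c(p,\kappa)>0$ and $\delta_0=\delta_0(p,\kappa,\Delta,L,\rho_p,\sigma)>0$ such that the following holds. Suppose that $\delta=\epsilon/R\le\delta_0$, that $\mathcal C$ is $(k,\kappa)$-wide with $k\ge200\ln^2(1/\delta)$, and that*
$$\Delta\le\min\{LD^2,\ \rho_pD^{p+1}\}. \tag{5}$$
*Then, for every algorithm making at most*
$$c\,\Delta\,\sigma^2\rho_p^{1/p}\,\delta^{-3-1/p}$$
*queries, there is an instance satisfying Assumptions 1–3 and $F(0)-\inf F\le\Delta$ on which $\mathbb E\Psi(\hat w)>\epsilon$.*

Condition (5) is vacuous when $\lambda=0$. If it fails, the theorem applies with $\Delta$ replaced by the right side of (5), so the exponent is unchanged for every fixed $\lambda$.

Under these conditions, the leading term of (4) is optimal up to a factor depending only on $p$ and $\kappa$. Because the required dimension is polylogarithmic, no bound of the form $\operatorname{poly}(d)\,\epsilon^{-3-1/p+\zeta}$ with $\zeta>0$ is possible either. The proof is in Appendix E.

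## 4 Conclusion

Randomizing the transport step lets an LMO method exploit smoothness of any order with one gradient per iteration. The resulting complexity $O(\epsilon^{-3-1/p})$ is minimax optimal in the Euclidean, Lion and Muon geometries, with or without weight decay. Compactness gives a better exponent in each fixed dimension, and this advantage disappears by dimension of order $\log^2(1/\epsilon)$. Limitations are discussed in Appendix F.

## Appendix A. Related Works

**Transported gradients.** IGT is due to Arnold et al. (2019). Cutkosky and Mehta (2020) used it to obtain $O(\epsilon^{-3.5})$ for normalized SGD. Kovalev (2025), Jang and Lee (2026), and Zhang and Lin (2026) developed non-Euclidean versions, all with exponent $3.5$ under bounded variance. Patitucci et al. (2025) improved the noise-free term in the unconstrained Euclidean case.

**Higher-order extrapolation.** The closest upper bounds are those of He (2024) and He et al. (2025). The use of polynomial interpolation to cancel momentum error is theirs, as is the exponent $3+1/p$ for unconstrained Euclidean problems. The second paper uses quadratically spaced nodes, which anticipate the clustering of ours. Sampling one signed term to cancel Taylor coefficients is in the spirit of the kernel estimators of Polyak and Tsybakov (1990).

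**Lower bounds.** We use the zero-chain principle of Carmon et al. (2020) and the Bernoulli masking of Arjevani et al. (2023). These techniques give the unconstrained $\Omega(\epsilon^{-3.5})$ bound (Arjevani et al., 2020). At order $p$, their chain has about $\delta^{-1-1/p}$ orthogonal links of length $\delta^{1/p}$. It therefore needs diameter about $\delta^{-(p-1)/(2p)}$, which is unbounded for $p\ge2$.

For $p=1$, Buzaglo and Kornowski (2026) prove an $\Omega(\epsilon^{-4})$ bound on the Frank–Wolfe gap for zero-respecting algorithms. Multiscale paths of near-critical points go back to Whitney (1935). A recursive path construction for exact second-order oracles on a fixed-dimensional box appears in arXiv:2612.46252.

**Positioning of our work.** The new elements are the single-query transport rule, its analysis for all LMO sets with constants uniform in the degree, and the tree construction for compact sets. Theorem 3.6 adapts the warm start of Vavasis (1993) to noisy gradients and LMO access.

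## Appendix B. Useful Lemmas

**Lemma B.1 (Descent; Jang and Lee, 2026, Lemma B.2).** *Let $w\in\mathcal P$, $v=\operatorname{LMO}_{\mathcal C}(g)$ and $\eta>0$. Then*
$$F(w+\eta(v-\lambda w))\le F(w)-\eta\Psi(w)+\eta R\|g-\nabla F(w)\|+\tfrac12L\eta^2R^2.$$

*Proof.* Let $\hat v$ attain the maximum defining $\Psi(w)$. Since $\langle g,v-\hat v\rangle\le0$,
$$\langle\nabla F(w),v-\lambda w\rangle\le-\Psi(w)+\langle\nabla F(w)-g,v-\hat v\rangle .$$
Now use $\|v-\hat v\|\le R$, $\|v-\lambda w\|\le R$ and Assumption 1. ∎

**Lemma B.2 (Chebyshev weights).** *Let $\alpha=1-\ell_0=\sum_{j\ge1}\ell_j$. For $j\ge1$, the weight $\ell_j$ has sign $(-1)^{j-1}$. Moreover,*
$$\max\{a,\,2\theta/5\}\le\alpha\le\theta,\qquad A\le\min\{2\theta,\,4\alpha\}.$$

*Proof.* The inequalities $2x/\pi\le\sin x\le x$ on $[0,\pi/2]$ give $n^{-2}\le\tau_1\le\pi^2/(4n^2)$. Thus $0<a<\tau_1$. For $j\ge1$, the negative factors of $\ell_j$ in (1) are exactly those with $1\le i<j$, which gives the signs.

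Let $\mathsf T_n$ be the Chebyshev polynomial of degree $n$. Since $\mathsf T_n(1-2\tau_j)=(-1)^j$, interpolation at $a$ yields
$$\mathsf T_n(1-2a)=\ell_0-A=1-\alpha-A.$$
We have $\mathsf T_n(1)=1$ and $|\mathsf T_n'|\le n^2$ on $[-1,1]$, so $\alpha+A\le2n^2a=2\theta$. As $\alpha\le A$, it follows that $\alpha\le\theta$.

Next, $\ell_0=\prod_{j\ge1}(1-a/\tau_j)\le1-a/\tau_1$. Hence $\alpha\ge a/\tau_1\ge\max\{a,4\theta/\pi^2\}$, and $4/\pi^2>2/5$. Finally, $A\le2\theta-\alpha\le4\alpha$. ∎

## Appendix C. Theoretical Analysis of LMO-RGT

Write $e_t=m_t-\nabla F(w_t)$, $\omega=\omega_n(r)$ and $\bar\sigma=\sigma+2Lr$.

**Lemma C.1 (Tracking error).** *For all $t\ge0$,*
$$\mathbb E\|e_t\|^2\le(1-\alpha/2)^t\sigma^2/n_0+50\omega^2+32\alpha\bar\sigma^2 .$$

*Proof.* Let $\mathbb E_t$ condition on everything before $j_t$ is drawn, and put $\Phi(\tau)=\nabla F(w_t+\tau s_t)$. By the signs in Lemma B.2,
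$$\mathbb E_tm_{t+1}=m_t+\sum_{j=1}^n\ell_j\big(\Phi(\tau_j)-m_t\big).$$
Substituting $m_t=\Phi(0)+e_t$ and subtracting $\Phi(a)$ gives
$$\mathbb E_te_{t+1}=(1-\alpha)e_t+Z_t,\qquad Z_t=\sum_{j=0}^n\ell_j\Phi(\tau_j)-\Phi(a).$$

Subtracting a polynomial of degree at most $n$ from $\Phi$ does not change $Z_t$. Definition 3.1 and $\tau_0=0$ therefore give
$$\|Z_t\|\le\omega\sum_{j=1}^n|\ell_j|\tau_j+\omega a\le5\alpha\omega .$$

Since $\|x_{t+1}-w_t\|\le r$, Assumptions 1 and 2 imply
$$\mathbb E_t\|h_{t+1}\|^2\le\sigma^2+(Lr+\|e_t\|)^2. \tag{A1}$$
The conditional variance of $e_{t+1}$ is thus at most
$$A^2\,\mathbb E_t\|h_{t+1}\|^2\le16\alpha^2(\bar\sigma^2+2\|e_t\|^2).$$
Convexity gives $\|(1-\alpha)e_t+Z_t\|^2\le(1-\alpha)\|e_t\|^2+\|Z_t\|^2/\alpha$. Adding the two bounds and using $32\alpha^2\le\alpha/2$, we obtain
$$\mathbb E_t\|e_{t+1}\|^2\le(1-\alpha/2)\|e_t\|^2+25\alpha\omega^2+16\alpha^2\bar\sigma^2 .$$
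Iterating from $\mathbb E\|e_0\|^2\le\sigma^2/n_0$ proves the lemma. ∎

### C.1 Proof of Theorem 3.2

Take square roots in Lemma C.1 and average over $t$. Since $\sqrt{1-\alpha/2}\le1-\alpha/4$ and $2\theta/5\le\alpha\le\theta$,
$$\bar e:=\frac1T\sum_{t<T}\mathbb E\|e_t\|\le\frac{10\sigma}{\sqrt{n_0}\,\theta T}+\sqrt{50}\,\omega+\sqrt{32\theta}\,\bar\sigma .$$
By (A1), $\mathbb E\|h_{t+1}\|\le\bar\sigma+\mathbb E\|e_t\|$. As $\gamma\le\sqrt\theta\le1/8$,
$$\frac1T\sum_{t<T}\mathbb E\|g_t-\nabla F(w_t)\|\le\tfrac98\bar e+\sqrt\theta\,\bar\sigma .$$
Summing Lemma B.1 with $\eta=ar/R$ gives
$$\frac1{RT}\sum_{t<T}\mathbb E\Psi(w_t)\le\frac{\Delta}{arT}+\tfrac98\bar e+\sqrt\theta\,\bar\sigma+\frac{Lar}2 .$$
The last term is at most $\sqrt\theta\,\bar\sigma/32$. Collecting constants yields (3). ∎

The same proof applies to a random starting point whose expected gap is at most $\Delta$, provided the run uses fresh samples.

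### C.2 Proof of Corollaries 3.3 and 3.4

In both cases $2Lr\le\sigma$, so the third term in the bracket of (3) is at most $\delta/4$. By (2), so is the fourth. In the analytic case, this uses $p=n+1$ and $\omega_n(r)\le M2^{-n-1}$.

The second term is at most $\delta/4$ once $T\ge1/\theta$. The first is at most $\delta/4$ once $T\ge4n^2\Delta/(\theta r\delta)$. Including the initial batch, the cost is
$$O\!\left(\frac{n^2\Delta\sigma^2}{r\delta^3}+\frac{\sigma^2}{\delta^2}\right).$$
This proves Corollary 3.4. For Corollary 3.3, the bound $p!\ge(p/e)^p$ gives $n^2/r\le16p(\rho_p/\delta)^{1/p}$. ∎

### C.3 Proof of Corollary 3.5

We run several candidates and select one by validation, as in Ghadimi and Lan (2013). Let $T$ be large and put $K=\lceil\ln T\rceil$. Make the following runs with $n_0=1$, capping $r$ at $D$ and $\theta$ at $1/64$.

- For $k=1,\dots,K$, run $\lfloor T/(8k^2)\rfloor$ iterations with $n=k$, $r=T^{-1/(3k+1)}$ and $\theta=T^{-2k/(3k+1)}$.
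- Run $\lfloor T/8\rfloor$ iterations with $n=K$, $r=1/K$ and $\theta=K^2T^{-2/3}$.

These runs use at most $T/2$ gradients. Take a uniformly random iterate from each.

By (2) and (3), the candidate with $k=p$ has $\mathbb E\Psi=O(T^{-p/(3p+1)})$. In the analytic case, the last run has $\omega_K(1/K)\le M(K\varrho)^{-K-1}=O(1/T)$. Its candidate therefore has $\mathbb E\Psi=O(KT^{-1/3})$.

Estimate the gradient at each candidate from $\lfloor T/(2K+2)\rfloor$ fresh samples. Substitute it into $\Psi$, using one LMO call, and return the candidate with the smallest estimate. Each estimate errs by at most $R$ times the gradient error. The expected largest error is therefore at most
$$R\sigma\sqrt{\frac{K+1}{\lfloor T/(2K+2)\rfloor}}=O(T^{-1/2}\log T).$$
Selection loses at most twice this amount. ∎

## Appendix D. Theoretical Analysis of the Warm Start

We prove Theorem 3.6. Assume $X\ge e$ and put $\varsigma=(\ln X/X)^{1/(d+6)}<1$. The ball of radius $D$ about $w_0$ contains $\mathcal P$ and has a $3\varsigma D$-net $\mathcal N$ with $|\mathcal N|\le\varsigma^{-d}$. This is the volumetric bound when $3\varsigma<1$, and one point suffices otherwise.

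**Candidates.** Let $K=\lceil\varsigma^{-2}\rceil$. For each $y\in\mathcal N$, average $K$ stochastic gradients at $y$ to get $\bar g_y$, and set $e_y=\bar g_y-\nabla F(y)$. Run $K$ Frank–Wolfe steps over $\mathcal P$ on the known quadratic
$$Q_y(x)=\langle\bar g_y,x-y\rangle+L\|x-y\|^2 .$$
For a convex function with $\beta$-Lipschitz gradient, $K$ such steps leave an error of at most $2\beta D^2/(K+2)$ (Jaggi, 2013, Theorem 1). The output $x_y\in\mathcal P$ thus satisfies $Q_y(x_y)\le\min_{\mathcal P}Q_y+4LD^2\varsigma^2$.

Smoothness and Young's inequality give, for every $x$,
$$|F(x)-F(y)-\langle\bar g_y,x-y\rangle|\le L\|x-y\|^2+\|e_y\|^2/(2L).$$
Applying this at $x_y$ and at a minimizer $w^*$ of $F$ on $\mathcal P$ yields
$$F(x_y)-F(w^*)\le2L\|w^*-y\|^2+4LD^2\varsigma^2+\|e_y\|^2/L .$$
For the net point nearest to $w^*$, the right side has expectation at most $(22LD^2+\sigma^2/L)\varsigma^2$.

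**Selection.** Condition on the candidates. For $u$ uniform on $[0,1]$, the variable
$$\big\langle\nabla f(w_0+u(x_y-w_0);\xi),\,x_y-w_0\big\rangle$$
has mean $F(x_y)-F(w_0)$ and second moment at most $\Lambda^2:=D^2(G^2+\sigma^2)$.

An average of $\lceil4\varsigma^{-4}\rceil$ copies is within $\Lambda\varsigma^2$ of the mean with probability at least $3/4$. By Hoeffding's inequality, the median of $\lceil8\ln X\rceil$ such averages misses this accuracy with probability at most $1/X$. All the medians are therefore accurate except with probability at most $\varsigma^{-d}/X\le\varsigma^2$.

Let $\tilde w$ be the candidate with the smallest median. Every point of $\mathcal P$ has gap at most $GD$, so
$$\mathbb EF(\tilde w)-F(w^*)\le\big(22LD^2+\sigma^2/L+2\Lambda+GD\big)\varsigma^2 .$$

**Total cost.** The two stages use $O(\varsigma^{-d-4}\ln X)=O(\varsigma^2X)$ calls. Starting from $\tilde w$, Corollary 3.3 uses $O(\varsigma^2X+\epsilon^{-2})$ more. Since $\varsigma^2X\ge X^{5/7}\ge\epsilon^{-2}$, the total is $O(\varsigma^2X)$. ∎

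## Appendix E. Theoretical Analysis of the Lower Bound

We arrange the links of a chain as a binary tree. Switching on a node records that its left subtree is complete and makes that subtree's variables irrelevant. Only one root-to-leaf path matters at any point, so a long chain fits in a small ball.

Notation in this appendix is local, and $C$ denotes constants depending only on $p$.

### E.1 The Tree Function

Fix an integer $J\ge1$, put $N=2^J$, and take $B\ge N^{1/(p+1)}$. Define the widths
$$b_\nu=\min\big\{2^{3\nu/4},\ B\,2^{-(J-\nu)/(2p+2)}\big\},\qquad 0\le\nu\le J .$$
Then $b_\nu\ge1$, $b_J\le B$ and $b_{\nu+1}\ge2^{1/(2p+2)}b_\nu$. For $2\le k\le p+1$, we also have
$$2^\nu b_\nu^{-k}\le2^{-\nu/2}+NB^{-k}2^{-(J-\nu)/2}.$$
Summing geometric series gives
$$\sum_\nu b_\nu\le CB,\qquad\sum_{\nu'\ge\nu}b_{\nu'}^{-1}\le Cb_\nu^{-1},\qquad\sum_\nu2^\nu b_\nu^{-k}\le C(1+NB^{-k}). \tag{A2}$$

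Fix a nondecreasing $C^\infty$ function $S$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Set
$$\chi^-_\nu(s)=1-S(s/b_\nu-2),\qquad\chi^+_\nu(s)=S(s/b_\nu-4),$$
$$\psi_\nu(s)=\int_{-\infty}^sS(t-1)\big(1-S(t/b_\nu-5)\big)\,dt,\qquad\phi(s)=\int_{-\infty}^sS(t+3)\big(1-S(t-2)\big)\,dt .$$
The derivative $\psi_\nu'$ equals $1$ on $[2,5b_\nu]$ and vanishes outside $[1,6b_\nu]$. The derivative $\phi'$ equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. In particular, $0\le\psi_\nu\le6b_\nu$ and $0\le\phi\le6$.

Let $E_0=6$ and $E_{\nu+1}=2E_\nu+6b_\nu$. Then
$$E_\nu\le2^\nu\Big(6+3\sum_{i\ge0}2^{-i/4}\Big)\le25\cdot2^\nu.$$
Put $\Gamma_\nu=(1-\chi_\nu^-)E_\nu+\psi_\nu$. Define $V_\nu:\mathbb R^{2^\nu}\to\mathbb R$ by $V_0=\phi$ and
$$V_{\nu+1}(z',z'')=\chi^-_\nu(s)V_\nu(z')+\chi^+_\nu(s)V_\nu(z'')+\Gamma_\nu(s), \tag{A3}$$
where $z',z''\in\mathbb R^{2^\nu}$ and $s$ is the last coordinate of $z'$. Write $V=V_J$.

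To unroll (A3), take the complete binary tree with $N$ leaves. Number its internal nodes $1,\dots,N-1$ in in-order, and its leaves $1,\dots,N$ from left to right. The level $\nu(i)$ of an index $i\le N$ is the exponent of $2$ in $i$. We use two properties of this numbering:

- Leaf $j\ge2$ lies in the right subtree of node $j-1$.
- The last left turn on the path to leaf $j<N$ occurs at node $j$.

Give the left and right edges below node $i$ the weights $\chi^-_{\nu(i)}(z_i)$ and $\chi^+_{\nu(i)}(z_i)$. Let $W_i$ and $W_j^\circ$ be the products of the weights from the root to node $i$ and to leaf $j$. Set $W_N=0$. Then
$$V(z)=\sum_{i<N}W_i\,\Gamma_{\nu(i)}(z_i)+\Pi(z),\qquad\Pi(z)=\sum_{j\le N}W_j^\circ\,\phi(z_j). \tag{A4}$$

**Lemma E.1 (Tree structure).**

1. *$0\le V\le25N$.*
2. *$\partial_iV\ge W_i\,\psi'_{\nu(i)}(z_i)+W_i^\circ\,\phi'(z_i)\ge0$ for every $i\le N$.*
3. *On the open set $O_k=\{z:z_i<1\text{ for all }i>k\}$, the function $V-\Pi$ depends only on the $z_i$ with $i\le k$. The function $\Pi$ depends only on those with $i\le k+1$.*

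*Proof.* Induction in (A3) gives $0\le V_\nu\le E_\nu$, which proves part 1.

Differentiating the explicit occurrences of $s$ in (A3) gives
$$(\chi^-_\nu)'(s)\big(V_\nu(z')-E_\nu\big)+(\chi_\nu^+)'(s)V_\nu(z'')+\psi_\nu'(s).$$
The first two terms are nonnegative. Dropping them at every level proves part 2.

On $(-\infty,1)$ we have $\chi^-_\nu=1$ and $\chi^+_\nu=\Gamma_\nu=0$. Hence, on $O_k$, every such factor involving an index above $k$ is constant. For $j>k+1$, the product $W_j^\circ$ contains $\chi^+_{\nu(j-1)}(z_{j-1})=0$. This proves part 3. ∎

The *active path* at $z$ starts at the root. At node $i$, it turns left if $z_i\le3.5\,b_{\nu(i)}$ and right otherwise. Call its nodes $i_{J-1},\dots,i_0$ and its leaf $j$, and put $i_J=N$. Then $j\in\{i_0,\dots,i_J\}$. Every edge leaving this path has weight zero in a neighborhood of $z$. In that neighborhood,
$$V=\sum_{\nu<J}W_{i_\nu}\Gamma_\nu(z_{i_\nu})+\Pi,\qquad\Pi=W_j^\circ\,\phi(z_j). \tag{A5}$$

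### E.2 Embedding in Low Dimension

All nodes of one level share a block of variables. Let $y=(y_0,\dots,y_J)\in(\mathbb R^m)^{J+1}$ and write $[x]=\sqrt{1+\|x\|^2}$. For arbitrary unit vectors $u_1,\dots,u_N\in\mathbb R^m$, define
$$z_i(y)=\langle u_i,y_{\nu(i)}\rangle-\tfrac12[y_{\nu(i)}],\qquad H(y)=\tfrac14\sum_{\nu=0}^J[y_\nu]-V(z(y)).$$

**Lemma E.2 (Hard function).** *There is $C_0\ge1$, depending only on $p$, such that:*

1. *$H(0)-\inf H\le25N$.*
2. *$\|\nabla(\Pi\circ z)\|\le C_0$, and $\|\nabla^kH\|\le C_0(1+NB^{-k})$ for $2\le k\le p+1$.*
3. *If $z_N(y)\le2$, then $\|\nabla H(y)\|\ge1/6$ and $\langle\nabla H(y),y\rangle\ge-C_0B\|\nabla H(y)\|$.*

*Proof.* Part 1 follows from Lemma E.1, since $\sum_\nu[y_\nu]$ is smallest at $0$.

*Part 2.* Let $\partial$ denote differentiation along a unit vector $h=(h_0,\dots,h_J)$. All derivative orders below are at most $p+1$. Since $[x]$ is the Euclidean norm of $(1,x)$, homogeneity gives, for an index $i$ of level $\nu$,
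$$|\partial^l[y_\nu]|+|\partial^lz_i|\le C\|h_\nu\|^l[y_\nu]^{1-l}\qquad(l\ge1).$$

An edge weight varies only where $z_i\ge2b_\nu$, and there $[y_\nu]\ge b_\nu$. The chain rule therefore gives $|\partial^l\chi_\nu^\pm(z_i)|\le Cb_\nu^{-l}$. The weights lie in $[0,1]$, and each term in Leibniz's rule differentiates at most $l$ of them. By (A2),
$$|\partial^lW_{i_\nu}|\le C\Big(\sum_{\nu'\ge\nu}b_{\nu'}^{-1}\Big)^l\le Cb_\nu^{-l},\qquad|\partial^lW_j^\circ|\le C .$$
With (A5), this shows $|\partial^l(\Pi\circ z)|\le C$.

Next, $\psi_\nu(z_i)\le6\cdot2^\nu$ and $|\partial\psi_\nu(z_i)|\le C\le C2^\nu/b_\nu$. For $l\ge2$, we have $|\partial^l\psi_\nu(z_i)|\le C\|h_\nu\|^2$. Hence
$$|\partial^l\Gamma_\nu(z_i)|\le C\big(2^\nu b_\nu^{-l}+\|h_\nu\|^2\big)\qquad(l\ge0).$$
Leibniz's rule now gives
$$\big|\partial^k\big(W_{i_\nu}\Gamma_\nu(z_{i_\nu})\big)\big|\le C\big(2^\nu b_\nu^{-k}+\|h_\nu\|^2\big).$$
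For $k\ge2$, also $|\partial^k[y_\nu]|\le C\|h_\nu\|^2$. Summing over $\nu$ and using (A2) yields $|\partial^kH|\le C(1+NB^{-k})$. Polarization gives the same bound on the operator norm, up to a factor depending only on $k$.

*Part 3.* Put $g_\nu=\partial_{i_\nu}V(z(y))\ge0$. By (A5), block $\nu$ of the gradient is
$$\nabla_\nu H=\frac{y_\nu}{4[y_\nu]}-g_\nu\Big(u_{i_\nu}-\frac{y_\nu}{2[y_\nu]}\Big).$$
Taking inner products with $-u_{i_\nu}$ and with $y_\nu$ gives
$$\|\nabla H\|\ge\frac{g_\nu}2-\frac14,\qquad\langle\nabla_\nu H,y_\nu\rangle=\frac{\|y_\nu\|^2}{4[y_\nu]}-g_\nu\Big(z_{i_\nu}+\frac1{2[y_\nu]}\Big). \tag{A6}$$

Suppose first that $z_{i_\nu}\le-2$ for some $\nu\le J$. Then $\|y_\nu\|\ge1$, and the identity in (A6) gives $\|\nabla H\|\ge\|y_\nu\|/(4[y_\nu])>1/6$.

Otherwise every $z_{i_\nu}$ exceeds $-2$, and there are two cases.

- Some path node has $z_{i_\nu}\in(2,5b_\nu)$. Take the highest one. All path edges above it have weight $1$, so Lemma E.1 gives $g_\nu\ge\psi'_\nu(z_{i_\nu})=1$.
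- There is no such node. Then all path edges have weight $1$, so $W_j^\circ=1$. Either $j=N$ or the path turns left at node $j$. In both situations $z_j\in(-2,2]$, so $\partial_jV\ge\phi'(z_j)=1$.

In each case some $g_\nu$ is at least $1$, and (A6) gives $\|\nabla H\|\ge1/4$. This proves the first claim.

It follows that $g_\nu\le2\|\nabla H\|+\tfrac12\le5\|\nabla H\|$ for all $\nu$. Moreover, $g_\nu=0$ when $z_{i_\nu}>6b_\nu$, because every function of $z_{i_\nu}$ in (A5) is locally constant there. By (A6) and (A2),
$$\langle\nabla H,y\rangle\ge-7\sum_\nu b_\nu g_\nu\ge-CB\|\nabla H\| .$$
This proves the second claim. ∎

### E.3 Proof of Theorem 3.8

**Parameters.** Let $D_0=\max\{(\Delta/L)^{1/2},(\Delta/\rho_p)^{1/(p+1)}\}$. By (5), $\lambda D_0\le R$. Put $C_1=2C_0/\kappa$ and $c_1=\min\{1/25,\,1/(2C_0C_1^{p+1})\}$, and define
$$\mu=\frac{48\delta}\kappa,\qquad r=\Big(\frac{2C_0\mu}{\rho_p}\Big)^{1/p},\qquad B=\frac{D_0}{C_1r},\qquad q=\Big(\frac{C_0\mu}\sigma\Big)^2 .$$
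Let $N$ be the largest power of two not exceeding $c_1\Delta/(\mu r)$. The construction applies, because
$$\frac N{B^{p+1}}\le2c_1C_0C_1^{p+1}\frac{\Delta}{\rho_pD_0^{p+1}}\le1.$$

Set $T=\lfloor N/(4q)\rfloor$ and $m=\lceil8\ln(4N(T+1))\rceil$. For small $\delta$, we have $q\le1$, $2\le N\le\delta^{-2}$ and $4(T+1)\le\delta^{-4}$. Hence $(J+1)m\le200\ln^2(1/\delta)$. Also,
$$\frac N{4q}\ge\frac{c_1\Delta\sigma^2}{8C_0^2\mu^3r}=c\,\Delta\sigma^2\rho_p^{1/p}\delta^{-3-1/p}$$
for some $c=c(p,\kappa)>0$. It therefore suffices to treat algorithms making at most $T$ queries.

**The instance.** Let $U$ be a linear isometry from $(\mathbb R^m)^{J+1}$ into the subspace $\mathcal E$ of Definition 3.7. With $y=U^\top w/r$ and $\xi\sim\operatorname{Bernoulli}(q)$, define
$$F(w)=\mu rH(y),\qquad f(w;\xi)=F(w)+\mu r\,(1-\xi/q)\,\Pi(z(y)).$$
By Lemma E.2, the initial gap is at most $25\mu rN\le\Delta$. The stochastic gradient is unbiased, with variance at most $\mu^2C_0^2/q=\sigma^2$. For $2\le k\le p+1$,
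$$\|\nabla^kF\|\le C_0\mu r^{1-k}+\frac{\Delta}{2D_0^k}.$$
For $k=p+1$, this is at most $\rho_p$. For $k=2$, it is at most $L$ when $\delta$ is small, since $\mu/r\to0$. Thus Assumptions 1–3 hold.

If $z_N(y)\le2$, then $\nabla F(w)=\mu U\nabla H(y)\in\mathcal E$ and Lemma E.2 give
$$\begin{aligned}\Psi(w)&=\max_{v\in\mathcal C}\langle-\nabla F(w),v\rangle+\lambda\langle\nabla F(w),w\rangle\\&\ge\mu\|\nabla H(y)\|\,(\kappa R-\lambda rC_0B)\ \ge\ \frac{\mu\kappa R}{12}=4\epsilon .\end{aligned} \tag{A7}$$

**Hiding the directions.** Draw $u_1,\dots,u_N$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. The event $z_i(y)\ge1$ forces $\langle u_i,y_{\nu(i)}\rangle>\|y_{\nu(i)}\|/2$. For any fixed $y$, Hoeffding's inequality therefore gives
$$\Pr\big(z_i(y)\ge1\big)\le e^{-m/8}. \tag{A8}$$

Fix the algorithm's internal randomness and the samples $\xi_1,\dots,\xi_T$, and put $k_t=\xi_1+\dots+\xi_t$. We may assume that the algorithm is defined, and respects its budget, on every sequence of answers. Consider a *simulated run* in which round $t$ is answered using $f(\cdot\,;\xi_t)$ with $z_i$ replaced by $0$ for all $i>k_t$.

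Call this run *good* if both of the following hold:

- Every query in round $t$ has $z(y)\in O_{k_{t-1}}$.
- The output has $z(y)\in O_{k_T}$.

Fix $i$ and condition on all directions other than $u_i$. The queries in rounds with $k_{t-1}<i$ do not depend on $u_i$, and neither does the output if $k_T<i$. There are at most $T+1$ such points. By (A8) and a union bound over $i$, the run is good with probability at least
$$1-N(T+1)e^{-m/8}\ge3/4.$$

The sample loss depends on $z$ only through $(V-\Pi)+(\xi_t/q)\Pi$. By Lemma E.1, on the open set $O_{k_{t-1}}$ this expression involves only indices up to $k_{t-1}+\xi_t=k_t$. Setting the later coordinates to zero keeps $z$ in that set. In a good run, every simulated value and gradient therefore equals the true one. By induction on the round, the true and simulated runs coincide.

Finally, Markov's inequality gives $\Pr(k_T\ge N)\le qT/N\le1/4$. So, with probability at least $1/2$, the true output has $z_N<1$. By (A7) and the nonnegativity of $\Psi$ on $\mathcal P$, we obtain $\mathbb E\Psi(\hat w)\ge2\epsilon$. This expectation includes the random directions, so the same bound holds for some fixed choice of them. ∎

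## Appendix F. Limitations

The dimension-free rates below $\epsilon^{-3.5}$ need more than a Lipschitz Hessian, which Theorem 3.8 shows to be unavoidable. Theorem 3.6 needs no additional smoothness, but it may query infeasible points and gives little benefit in high dimension.

Our optimality claim concerns the leading stochastic term as $\epsilon\to0$, under bounded variance alone. We do not claim optimality for the exponent in Theorem 3.6, the logarithmic factor in Corollary 3.4, or the small-noise regime. All results assume an exact LMO, and we have not evaluated LMO-RGT experimentally.
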